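\documentclass[12pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,booktabs}
\usepackage[textheight=611pt,textwidth=456pt,centering]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\T}{^\top}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\define}{\coloneqq}
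\newcommand{\NSP}{\mathrm{NSP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mmse}{mmse}

\title[Block-sparse recovery and cotype]{Block-sparse recovery of matrices and the cotype of the inner norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how the stable recovery of signals with $s\ge2$ nonzero blocks out of $k\ge 4s$ depends on the norm used inside the blocks. For every inner norm, every linear sensing map with $O(s\log(k/s))$ rows and every decoder, the stability constant is at least the cotype~$2$ constant of the norm, up to a logarithmic factor. For unitarily invariant norms on $d\times d$ blocks this persists under semidefinite constraints, and it is attained up to powers of $\log 2d$ once $\log(k/s)\ge sd^2\log 2d$. For the nuclear norm we also locate a threshold. The stable null space property can hold with the optimal number $O(s(d^2+\log(k/s)))$ of measurements if $\log(k/s)=O(d)$. No sensing map achieves this if $d$ and $\log(k/s)/(d\log^2d)$ tend to infinity.
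\end{abstract}

\maketitle

\section{Introduction}

Consider a block-diagonal matrix $x$ with blocks $x_1,\dots,x_k$ of size $d\times d$, at most $s$ of which are nonzero. To reconstruct $x$ from its image $b=Ax\in\R^m$ under a linear map, one selects an \emph{inner norm} on the blocks and solves
\begin{equation}\label{eq:program}
  \min\Big\{\sum_{j=1}^k\norm{z_j}\;:\;Az=b\Big\}.
\end{equation}
Heuer, Matter, Pfetsch and Theobald~\cite{HMPT} characterized uniform recovery by null space properties (NSPs), both for~\eqref{eq:program} and, when the inner norm is the nuclear norm, for its semidefinite variant. In their open questions they ask about the effect of other inner norms in the constrained settings, and about programs which disregard the blocks. Nuclear norm minimization is such a program, since the nuclear norms of the blocks add up to the nuclear norm of the whole matrix.

We approach these questions through the number of measurements. Put $L\define\log(k/s)$ and let $D$ be the dimension of a block. For the Euclidean inner norm, the answer is of order $s(D+L)$. Gaussian maps achieve this, see Eldar and Mishali~\cite{EM}, and matching lower bounds are due to Ayaz et al.~\cite{ADR} and to Dirksen and Ullrich~\cite{DU}. Thus locating the blocks costs $O(sL)$ measurements, however large the blocks are. For other inner norms, the usual Gaussian estimates multiply this term by a power of $D$. The sensing map may be adapted to the norm, however, and it is not clear whether such a loss is necessary.

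Recovery conditions for arbitrary inner norms were given by Juditsky et al.~\cite{JKNP}. The packing argument of Foucart et al.~\cite{FPRU}, which underlies~\cite{ADR,DU}, gives the same lower bound for all inner norms. For the inner $\ell_1$-norm, Indyk and Razenshteyn~\cite{IR} found the minimal number of rows of a matrix that is nearly isometric into $\ell_1^m$ on block-sparse vectors. Their lower bound concerns only this class of matrices. We are not aware of a published lower bound which holds for all sensing maps and depends on the geometry of the inner norm. Results of this geometric kind are known for the different task of estimating a norm from a sketch~\cite{AKR,BBCKY}.

We measure stability by the constant $\rho$ in the inequality $\norm{v_S}\le\rho\norm{v_{\overline S}}$ for null vectors~$v$, see Definition~\ref{def:nsp}. The NSP for~\eqref{eq:program} in~\cite{HMPT} is the strict form of the case $\rho=1$. Values $\rho<1$ make~\eqref{eq:program} stable, and larger values describe what arbitrary decoders can do. The relevant invariant of the inner space $X$ is its (Gaussian) \emph{cotype~$2$ constant} $C_2(X)$. This is the least number such that
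\[
  \sum_a\norm{x_a}^2\le C_2(X)^2\;\E\Big\lVert\sum_a g_ax_a\Big\rVert^2
\]
for all finite families in $X$, where the $g_a$ are independent standard Gaussians. By John's theorem, $1\le C_2(X)\le\sqrt D$.
\smallskip

\noindent\textbf{Main contributions.}
1. We prove a lower bound for all inner norms and all sensing maps, see Theorem~\ref{thm:lower}. Up to logarithmic factors it reads
\[
  \rho\cdot m\;\gtrsim\;C_2(X)\cdot sL\qquad(\rho\ge1).
\]
If $X$ contains $\ell_1^d$, then $C_2(X)$ may be replaced by $\sqrt{\log d}$. For unitarily invariant norms on symmetric matrices, both bounds also apply to decoders which only have to be stable on positive semidefinite (psd) inputs.

2. We prove a converse for all unitarily invariant norms, see Theorem~\ref{thm:upper}. It gives $\rho=O(C_2(X)\log^22d)$ with $O(s^2d^2\log 2d+sL)$ measurements. So if $L\ge sd^2\log 2d$, the best constant attainable with $O(sL)$ measurements equals $C_2(X)$ up to powers of $\log 2d$. For the nuclear norm this constant is unbounded, but only polylogarithmic in $d$.

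3. For the nuclear norm and fixed $\rho<1$, every sensing map needs $m\gtrsim s\sqrt{dL(d^2+L)}$ up to a logarithmic factor, see Theorem~\ref{thm:nuclear}. Consequently, the rate $s(d^2+L)$ is attainable for $L=O(d)$, and unattainable for large $d$ when $L\gg d\log^2d$. There is an analogous lower bound for plain $\ell_1$-minimization of block-sparse vectors.
\smallskip

Section~\ref{sec:setting} introduces the conditions and a Euclidean structure on the space of measurements. Sections~\ref{sec:lower}, \ref{sec:upper} and~\ref{sec:nuclear} prove the three results. Section~\ref{sec:classification} compares the common matrix norms, and Section~\ref{sec:conclusion} lists what remains open.
\smallskip

\noindent\textbf{Notation.}
We assume $s\ge2$ and $k\ge4s$ throughout. For $x\in X^k$ we write $\norm{x}\define\sum_j\norm{x_j}$, and $x_S$ is the restriction of $x$ to the blocks in $S\subseteq[k]$. The complement of $S$ is $\overline S$. Euclidean and Frobenius norms are written $\abs{\cdot}$, the nuclear norm is $\norm{\cdot}_*$, and $\sym^d$ is the space of symmetric $d\times d$ matrices. The letter $G$ denotes a standard Gaussian vector independent of the signals, and $I(\cdot\,;\cdot)$ is mutual information. Logarithms are natural. The positive constants $c,C$ are absolute unless they carry subscripts, and may change from line to line.

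\section{Null space conditions for general inner norms}\label{sec:setting}

\subsection{Stable recovery and semidefinite constraints}

Let $X$ be a real normed space of dimension $D$.

\begin{definition}\label{def:nsp}
Let $\rho>0$. A linear map $A\colon X^k\to\R^m$ satisfies $\NSP(s,\rho)$ if
\[
  \norm{v_S}\le\rho\,\norm{v_{\overline S}}\qquad\text{for all }v\in\ker A\text{ and all }S\subseteq[k]\text{ with }\abs S\le s.
\]
For $\rho<1$ this is called the \emph{stable} NSP.
\end{definition}

Let $e_s(x)\define\min_{\abs S\le s}\norm{x_{\overline S}}$. The stable NSP guarantees that solutions of~\eqref{eq:program} lie within $2\frac{1+\rho}{1-\rho}e_s(x)$ of $x$, as in~\cite[Section~4.2]{FR}. More generally, call a map $\Delta\colon\R^m\to X^k$ a \emph{$\gamma$-stable decoder} on a set of signals if $\norm{x-\Delta(Ax)}\le\gamma\,e_s(x)$ for all $x$ in this set. Apart from its semidefinite part, the next statement is the standard argument of Cohen et al.~\cite{CDD}.

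\begin{proposition}\label{prop:decoder}\
\begin{enumerate}
\item[(i)] If $A$ satisfies $\NSP(2s,\rho)$, it has a $2(1+\rho)$-stable decoder on $X^k$.
\item[(ii)] If $A$ has a $\gamma$-stable decoder on $X^k$, it satisfies $\NSP(s,2\gamma)$. If $X=\sym^d$ carries a unitarily invariant norm, then $\gamma$-stability on psd signals suffices.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), let $\Delta(b)$ minimize $e_s(z)$ subject to $Az=b$. Then $v=x-\Delta(Ax)$ satisfies $\norm v\le(1+\rho)e_{2s}(v)\le2(1+\rho)e_s(x)$.

For (ii), write $v\in\ker A$ as $v^+-v^-$. Take the positive and negative parts in the semidefinite case, and $v^-=0$ otherwise. Then $Av^+=Av^-$ and $\norm{v_j^\pm}\le\norm{v_j}$. Hence $\norm v\le\gamma(e_s(v^+)+e_s(v^-))\le2\gamma\norm{v_{\overline S}}$.
\end{proof}

\begin{remark}
Stability is essential in the semidefinite case. The moments $\sum_j j^ix_j$, $0\le i\le2s$, determine a psd signal with support $S$, $\abs S\le s$, among all psd signals. Indeed, testing with $\prod_{j\in S}(t-j)^2$ shows that a competitor vanishes outside $S$, and interpolation does the rest. This is the cyclic polytope construction of~\cite{DT}, and its size does not depend on $k$.
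\end{remark}

In the lower bounds we may assume that $A$ is onto. We equip $\R^m$ with the quotient norm $\norm z_Z\define\min\{\norm w:Aw=z\}$. If $A$ satisfies $\NSP(s,\rho)$, if $v$ is supported on $S$ with $\abs S\le s$, and if $Aw=Av$, then the NSP applied to $v-w$ gives
\begin{equation}\label{eq:quotient}
  \norm v\le\norm{w_S}+\rho\norm{w_{\overline S}}.
\end{equation}

\subsection{A Euclidean structure on the measurements}\label{sec:euclid}

Our lower bounds add Gaussian noise to the measurements, so we need coordinates adapted to $\norm\cdot_Z$. The position used below is a relative of Pisier's regular $M$-position~\cite[Chapter~7]{Pis89}. Estimates with the same square root of a logarithm were obtained in other positions by Paouris and Pathak~\cite{PP}, see also Bizeul~\cite{Biz}. We derive the form we need directly. The derivation uses a fixed point argument, as in Milman and Yifrach~\cite{MY}, and a martingale comparison of the kind used by Eldan and Lehec~\cite{EL}. For related uses of metric projections, see~\cite{PZ}.

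We first recall three known facts.

\emph{Gordon's inequalities}~\cite{Gor85,Gor88}. Let $\Gamma$ be an $n\times p$ standard Gaussian matrix. For a closed set $\Omega$ of unit vectors in $\R^p$, and for a seminorm $\nu\le b\abs\cdot$ on $\R^n$,
\begin{gather}
  \E\min_{u\in\Omega}\abs{\Gamma u}\ge\sqrt{n/2}-\E\max_{u\in\Omega}\ip Gu,\label{eq:escape}\\
  \E\nu(G)-b\sqrt p\le\E\min_{\abs u=1}\nu(\Gamma u)\le\E\max_{\abs u=1}\nu(\Gamma u)\le\E\nu(G)+b\sqrt p.\label{eq:gordon}
\end{gather}

\emph{The I--MMSE identity}~\cite{GSV}. For a random vector $W$ with finitely many values, put $\mmse(W)\define\E\abs{W-\E[W\mid W+G]}^2$. Then
\begin{equation}\label{eq:immse}
  \frac{d}{dt}I(W;tW+G)=\frac{\mmse(tW)}t,\qquad\mmse(W)\le2I(W;W+G).
\end{equation}
The inequality follows from the identity because $\mmse(tW)/t^2$ is nonincreasing.

\emph{Fano's inequality.} If an event $\mathcal E$ depending on $(J,Y)$ has probability at most $q<1$ when $J$ and $Y$ are made independent, then
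\begin{equation}\label{eq:fano}
  \Prob(\mathcal E)\le\frac{I(J;Y)+\log2}{\log(1/q)}.
\end{equation}

Let $K^\circ$ be the dual unit ball of $\norm\cdot_Z$. For $\lambda>0$ consider the Moreau envelope
\[
  V_\lambda(y)\define\min_z\big(\tfrac12\abs{y-z}^2+\lambda\norm z_Z\big)=\max_{\eta\in\lambda K^\circ}\big(\ip\eta y-\tfrac12\abs\eta^2\big).
\]
It is convex and $\lambda$-Lipschitz for $\norm\cdot_Z$. Its gradient $P_\lambda$ is the Euclidean projection onto $\lambda K^\circ$, and we put $Q_\lambda(y)\define y-P_\lambda(y)$. Both maps are odd and $1$-Lipschitz. Almost everywhere, their Jacobians are symmetric and lie between $0$ and $\Id$. Moreover,
\begin{equation}\label{eq:prox}
\begin{aligned}
  \lambda\norm{Q_\lambda(y)}_Z&=\ip{P_\lambda(y)}{Q_\lambda(y)}\le\abs y^2/4,\\
  \abs{P_\lambda(y)-P_\lambda(y')}^2&\le\ip{P_\lambda(y)-P_\lambda(y')}{y-y'}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:balanced}
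After a linear change of coordinates in $\R^m$, we have $\E\nabla P_1(G)=\frac12\Id$.
\end{lemma}

\begin{proof}
For $H\in\sym^m$ let $P^H,Q^H$ be the maps $P_1,Q_1$ of the norm $\norm{e^H\cdot}_Z$. The matrix $M(H)\define\E\nabla P^H(G)=\E P^H(G)G\T$ is symmetric, lies between $0$ and $\Id$, and depends continuously on $H$. Choose $a$ with $a^{-1}\abs\cdot\le\norm\cdot_Z\le a\abs\cdot$. If $u$ is a unit eigenvector of $H$ with eigenvalue $h$, then
\[
  \abs{\ip{P^H(y)}u}\le ae^h,\qquad\abs{\ip{Q^H(y)}u}\le ae^{-h}\norm{e^HQ^H(y)}_Z\le ae^{-h}\abs y^2.
\]
Hence $\ip{M(H)u}u$ tends to $0$ as $h\to-\infty$ and to $1$ as $h\to\infty$, uniformly in $H$. It follows that $\tr\big(H(M(H)-\frac12\Id)\big)>0$ on a large sphere in $\sym^m$. By Brouwer's theorem, $M(H)=\frac12\Id$ for some $H$.
\end{proof}

This change of coordinates does not affect $\ker A$. We assume it in all lower bounds.

\begin{lemma}\label{lem:comparison}
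Let $\Phi\in\{P_1,Q_1\}$ and $W\define\frac4{\sqrt r}\sum_{i=1}^r\Phi(G_i)$ with independent standard Gaussians $G_i$. If $f$ is convex with $1$-Lipschitz gradient, then $\E f(G)\le\E f(W)+\frac m2e^{-r/16}$.
\end{lemma}

\begin{proof}
Write $G_i=B_i(1)$ for independent Brownian motions. Then $\Phi(G_i)=\int_0^1\Gamma_i\,dB_i$, where $\Gamma_i(t)=\E[\nabla\Phi(G_i)\mid B_i(t)]$ lies between $0$ and $\Id$ and has mean $\frac12\Id$. So $W$ is the endpoint of a martingale $W_t$ with covariance rate $\Sigma_t=\frac{16}r\sum_i\Gamma_i(t)^2$. The Hessian of $u(t,y)\define\E f(y+\sqrt{1-t}\,G)$ also lies between $0$ and $\Id$. By It\^o's formula,
\[
  \E f(W)-\E f(G)=\frac12\int_0^1\E\tr\big((\Sigma_t-\Id)\nabla^2u(t,W_t)\big)\,dt\ge-\frac12\int_0^1\E\tr(\Id-\Sigma_t)_+\,dt.
\]
Since $\E\Gamma_i^2\succeq\frac14\Id$, we have $\E e^{-\Gamma_i^2}\preceq\Id-\frac12\E\Gamma_i^2\preceq e^{-1/8}\Id$. Repeated use of the Golden--Thompson inequality now gives
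\[
  \E\tr(\Id-\Sigma_t)_+\le\E\tr e^{r(\Id-\Sigma_t)/16}\le e^{r/16}\,m\,e^{-r/8}.\qedhere
\]
\end{proof}

For $n>0$ put $\omega(n)\define\sqrt{\log(e+m/n)}$.

\begin{proposition}\label{prop:euclid}\
\begin{enumerate}
\item[(i)] If $\lambda\ge16\,\omega(n)$, then $\E\abs{Q_\lambda(G)}^2\le2n$.
\item[(ii)] For every $n\ge1$ there is a subspace $F_n$ with $\dim F_n\le n$ and
\[
  \dist_Z(z,F_n)\le\frac{Cm\,\omega(n)}{\sqrt n}\,\abs z\qquad\text{for all }z\in\R^m.
\]
\item[(iii)] If $\lambda\ge32\,\omega(n)$ and $w\in\R^m$, then $\E\tr\nabla Q_\lambda(w+G)\le2n+2\lambda\norm w_Z$.
\item[(iv)] If $W$ takes finitely many values and $\norm W_Z\le\tau$, then $\mmse(W)$ and $I(W;W+G)$ are at most $C\tau\omega(\tau)$. If $\tau=an/\omega(n)$, they are at most $C(1+a)n$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Apply Lemma~\ref{lem:comparison} with $\Phi=P_1$, $r=\lfloor\lambda^2/16\rfloor$ and $f=\frac12\abs{Q_\lambda}^2$, which is half the squared distance to $\lambda K^\circ$. Since $f(W)=0$, we get $\E\abs{Q_\lambda(G)}^2\le2me^{-\lambda^2/256}\le2n$.

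(ii) We may assume that $n\le m$ is an integer. Put $a=\sqrt n/4$, $r=\lceil16\log(m/a^2)\rceil$ and $\lambda=a^2/(m\sqrt r)$. Apply Lemma~\ref{lem:comparison} with $\Phi=Q_1$ and $f=V_\lambda$. By~\eqref{eq:prox}, $\E\norm W_Z\le m\sqrt r$, so $\E V_\lambda(G)\le\frac32a^2$. Let $\Omega$ be the set of unit vectors $u$ with $au\in\lambda K^\circ$. If it is nonempty, the second formula for $V_\lambda$ gives $\E\max_{u\in\Omega}\ip Gu\le2a<\sqrt{n/2}$. By~\eqref{eq:escape}, the kernel of some $n\times m$ matrix misses $\Omega$. Let $F_n$ be its row space. Then $K^\circ\cap F_n^\perp$ has Euclidean radius at most $a/\lambda\le Cm\omega(n)/\sqrt n$, which is the dual form of the claim.

(iii) Let $y=w+G$ and $\delta=Q_\lambda(y)-w$, so that $G=\delta+P_\lambda(y)$. By~\eqref{eq:prox} and the triangle inequality,
\[
  \ip G\delta\ge\abs\delta^2+\lambda\norm\delta_Z-2\lambda\norm w_Z.
\]
The decomposition $G=P_{\lambda/2}(G)+Q_{\lambda/2}(G)$ gives $2\ip G\delta\le\lambda\norm\delta_Z+2\abs{Q_{\lambda/2}(G)}\abs\delta$. Subtracting, we obtain $\ip G\delta\le\abs{Q_{\lambda/2}(G)}^2+2\lambda\norm w_Z$. Gaussian integration by parts gives $\E\ip G\delta=\E\tr\nabla Q_\lambda(y)$, and the claim follows from (i).

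(iv) Estimate $W$ by $Q_\lambda(W+G)$. The error is $Q_\lambda(G)-(P_\lambda(W+G)-P_\lambda(G))$, so
\begin{equation}\label{eq:risk}
  \mmse(W)\le2\E\abs{Q_\lambda(G)}^2+2\E\abs{P_\lambda(W+G)-P_\lambda(G)}^2.
\end{equation}
By~\eqref{eq:prox} the last term is at most $4\lambda\tau$. The choice $\lambda=16\omega(\tau)$ proves the bound for $\mmse(W)$. Integrating~\eqref{eq:immse} over $0<t\le1$, with $\omega(t\tau)\le\omega(\tau)+\sqrt{\log(1/t)}$, proves it for the information. For the last claim, replace $a$ by $1+a$ and use $\omega(n/\omega(n))\le2\omega(n)$.
\end{proof}

\section{Lower bounds for arbitrary inner norms}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $X$ be a finite-dimensional normed space, and let $A\colon X^k\to\R^m$ satisfy $\NSP(s,\rho)$ with $\rho\ge1$. Put $\theta\define m\log(13\rho)/(sL)$.
\begin{enumerate}
\item[(a)] We have $C_2(X)\le C\rho\,\theta\log(e+\theta)$.
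\item[(b)] If $X$ contains $\ell_1^d$ isometrically, then $\sqrt{\log d}\le C\rho\,\theta\sqrt{\log(e+\theta)}$.
\end{enumerate}
\end{theorem}

We first produce many separated copies of $X$ in the quotient, as in~\cite{FPRU}. Arrange $ph$ of the blocks in $p\define\lfloor s/2\rfloor$ groups of size $h\define\lfloor k/p\rfloor$. Note that $p\ge s/3$, $h\ge8$ and $\log h\ge L$. A word $J\in[h]^p$ selects one block from each group. Let $T_Jx$ be the image under $A$ of the signal which equals $x/p$ in the selected blocks and vanishes elsewhere.

A greedy choice gives a set $\mathcal J$ of at least $(h/4)^{p/2}$ words with pairwise Hamming distance at least $p/2$. Thus $\Lambda\define\log\abs{\mathcal J}\ge sL/18$. By~\eqref{eq:quotient}, distinct $J,J'\in\mathcal J$ satisfy
\begin{equation}\label{eq:separated}
  \norm{T_Jx}_Z\le\norm x,\qquad\norm{T_Jx-T_{J'}x}_Z\ge\norm x/\rho\qquad\text{for all }x\in X.
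\end{equation}
In particular $m\ge D$. Comparing volumes gives $\Lambda\le m\log(1+2\rho)$, so $\theta\ge1/18$. Put
\[
  n\define\frac m{360\,\theta}\le\frac\Lambda{20\log(13\rho)}.
\]
If $n<1$, then $\theta>D/360$ and the theorem is trivial. So let $n\ge1$, and let $J$ be uniform on $\mathcal J$. The next lemma says that a small amount of information about $J$ cannot confine $T_Jx$ near a subspace of small dimension.

\begin{lemma}\label{lem:far}
Let $Y$ be a random variable with $I(J;Y)\le n$, and let $F=F(Y)$ be an affine subspace of $\R^m$ with $\E\dim F\le n$. Then every unit vector $x\in X$ satisfies
\[
  \E\dist_2(T_Jx,F)^2\ge\frac{c\,n}{\rho^2m^2\omega(n)^2}.
\]
\end{lemma}

\begin{proof}
Let $R=Cm\omega(n)/\sqrt n$ be the factor in Proposition~\ref{prop:euclid}(ii). Call a word $J'\in\mathcal J$ \emph{close} if $\dist_2(T_{J'}x,F)\le1/(4\rho R)$. For each close word, choose a point of $F+F_n$ within $Z$-distance $1/(4\rho)$ of $T_{J'}x$. By~\eqref{eq:separated}, the mutual $Z$-distances of these points lie in $[1/(2\rho),3]$. If $\dim F\le4n$, comparing volumes in $F+F_n$ shows that there are at most $(13\rho)^{5n}\le e^{\Lambda/4}$ close words. By~\eqref{eq:fano},
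\[
  \Prob(\dim F\le4n\text{ and $J$ is close})\le\frac{n+\log2}{3\Lambda/4}\le\frac14.
\]
Since $\Prob(\dim F>4n)\le\frac14$, the word $J$ is not close with probability at least $\frac12$.
\end{proof}

For part (a), we show that one noisy observation of the image of a Gaussian sum $\sum_ag_ax_a$ determines a subspace which is near the images of all the $x_a$ at once.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $\xi=\sum_ag_ax_a$ with $\E\norm\xi^2=1$, and put $z_a=T_Jx_a$. For a small absolute constant $\varepsilon>0$, let $n'=\varepsilon n$, $\tau=n'/\omega(n')$ and $\lambda=32\omega(n')$. Let $t$ be uniform on $[0,1]$, with $t,\xi,J,G$ independent, and define
\[
  Y\define\tau\sqrt t\;T_J\xi+G,\qquad M\define\nabla Q_\lambda(Y).
\]
Let $F$ be spanned by the eigenvectors of $M$ with eigenvalue at least $\frac12$. By Proposition~\ref{prop:euclid}(iii) and (iv),
\[
  \E\dim F\le2\E\tr M\le132\,n',\qquad I(J;Y)\le I(J;Y\mid t,\xi)\le Cn'.
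\]
We fix $\varepsilon$ such that both quantities are at most $n$.

The Hessian of $V_\lambda$ at $Y$ is $\Id-M$. The heat equation in the variables $g_a$, integrated over $t$, and the Lipschitz property of $V_\lambda$ give
\[
  \frac{\tau^2}2\sum_a\E\ip{(\Id-M)z_a}{z_a}=\E V_\lambda(\tau T_J\xi+G)-\E V_\lambda(G)\le\lambda\tau.
\]
Since $\dist_2(z,F)^2\le2\ip{(\Id-M)z}z$, Lemma~\ref{lem:far} applied to each $x_a/\norm{x_a}$ yields
\[
  \frac{c\,n}{\rho^2m^2\omega(n)^2}\sum_a\norm{x_a}^2\le\sum_a\E\dist_2(z_a,F)^2\le\frac{4\lambda}\tau\le\frac{C\omega(n)^2}n.
\]
Therefore $C_2(X)\le C\rho\,(m/n)\,\omega(n)^2$, as claimed.
\end{proof}

For part (b), we improve Proposition~\ref{prop:euclid}(iv) by a logarithmic factor at a suitable noise level.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
We may assume that $d$ is large and that $\theta\le\sqrt d$. Let $x_1,\dots,x_d$ be the unit vector basis of $\ell_1^d\subseteq X$. Put $z_a=T_Jx_a$ and $I_a(t)=I(J;tz_a+G)$. Let $t_0=n/\sqrt d$ and $\lambda=16\omega(t_0)\le C\sqrt{\log d}$.

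By~\eqref{eq:prox}, the Lipschitz curve $\pi(t)=P_\lambda(tz_a+G)$ satisfies $\abs{\pi'}^2\le\ip{\pi'}{z_a}$ almost everywhere. Since it stays in $\lambda K^\circ$, Hardy's inequality gives
\[
  \int_0^\infty\frac{\abs{\pi(t)-\pi(0)}^2}{t^2}\,dt\le4\int_0^\infty\abs{\pi'(t)}^2\,dt\le8\lambda.
\]
By~\eqref{eq:risk} and Proposition~\ref{prop:euclid}(i), we get $\int_{t_0}^\infty\mmse(tz_a)\,t^{-2}\,dt\le4+16\lambda$. Integrating by parts and using~\eqref{eq:immse} and Proposition~\ref{prop:euclid}(iv), we obtain
\[
  \int_{t_0}^\infty\frac{I_a(t)}{t^2}\,dt=\frac{I_a(t_0)}{t_0}+\int_{t_0}^\infty\frac{\mmse(tz_a)}{t^2}\,dt\le C\sqrt{\log d}.
\]
As $\int_{t_0}^ndt/t=\frac12\log d$, there is $t\in[t_0,n]$ with $\frac1d\sum_aI_a(t)\le\varepsilon t$, where $\varepsilon=C/\sqrt{\log d}$.

For large $d$, the number $r=\lfloor n/(\varepsilon t)\rfloor$ lies between $1$ and $d$. After reordering, $\sum_{a\le r}I_a(t)\le r\varepsilon t\le n$. Let $Y=(tz_a+G_a)_{a\le r}$ with independent noise vectors. Its components are independent given $J$, so $I(J;Y)\le n$. By~\eqref{eq:immse}, $\E\abs{z_a-\E[z_a\mid Y]}^2\le2I_a(t)/t^2$. Averaging over signs, we find a unit vector $x=\frac1r\sum_{a\le r}\pm x_a$ with
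\[
  \E\abs{T_Jx-\E[T_Jx\mid Y]}^2\le\frac{2\varepsilon}{rt}\le\frac{4\varepsilon^2}n.
\]
Lemma~\ref{lem:far}, with $F$ the single point $\E[T_Jx\mid Y]$, gives $1/\varepsilon\le C\rho\,(m/n)\,\omega(n)$.
\end{proof}

\section{Sensing maps for unitarily invariant norms}\label{sec:upper}

Fix a unitarily invariant norm on $\R^{d\times d}$, scaled so that rank one projections have norm~$1$. In this section, $X$ is a subspace of $\R^{d\times d}$ which contains the diagonal matrices. This covers general matrices, symmetric matrices, and vectors with a symmetric norm.

Let $\beta\in[1,\sqrt d]$ be the least number such that $\sum_b\norm{y_b}^2\le\beta^2\norm{\sum_by_b}^2$ for all diagonal matrices $y_b$ with disjoint supports. Since $\norm{\sum_bg_by_b}\le\max_b\abs{g_b}\,\norm{\sum_by_b}$,
\begin{equation}\label{eq:beta}
  \beta\le C\,C_2(X)\sqrt{\log2d}.
\end{equation}

\begin{theorem}\label{thm:upper}\
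\begin{enumerate}
\item[(a)] For every such $X$ there is a map with $m\le C(s^2d^2\log2d+sL)$ rows which satisfies $\NSP(s,\rho)$ with $\rho=C\min\{\beta,C_2(X)\}\log^22d$.
\item[(b)] For the Schatten $q$-norm with $1<q<2$ and every $\rho>0$, there is a map with $m\le C_{q,\rho}(s^2d^2+sL)$ rows which satisfies $\NSP(s,\rho)$.
\end{enumerate}
\end{theorem}

The maps are matrix versions of the series used by Pisier~\cite{Pis83} and by Friedland and Gu\'edon~\cite{FG} to embed $\ell_q$ into $\ell_1$. For embeddings of noncommutative $L_q$-spaces into noncommutative $L_1$-spaces, see Junge~\cite{Jun}. To treat a general norm we split the singular values into levels, as is done for vectors in~\cite{BBCKY}.

Let $N\ge\max\{16,d\}$, and let $w_l>0$ be at most $4N$ weights. Let $U_{j,l},V_{j,l}$ be independent $N\times d$ matrices with independent $\mathcal N(0,1/N)$ entries, conditioned to have operator norm at most $3$. Define
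\[
  Bv\define\sum_{j=1}^k\sum_lw_l\,U_{j,l}\,v_j\,V_{j,l}\T\in\R^{N\times N}.
\]
Write $\sigma_1(v)\ge\sigma_2(v)\ge\cdots$ for the singular values of all blocks of $v$ together. Write $\tau_1\ge\tau_2\ge\cdots$ for the products $w_l\sigma_i(v)$. Both lists are padded with zeros.

\begin{lemma}\label{lem:series}
Fix $v$ with at most $p$ nonzero blocks, and split the list $\tau$ into two lists $\tau',\tau''$. With probability at least $1-5\cdot2^pe^{-cN^2}$,
\[
  cN\tau_N\le\norm{Bv}_*\le C\big(\norm{\tau'}_1+\sqrt N\,\abs{\tau''}\big).
\]
\end{lemma}

\begin{proof}
For one block, the conditioning event has probability at least $1-8Ne^{-N/2}\ge\frac12$. At the cost of a factor $2^p$, we may therefore bound failure probabilities without the conditioning. Singular value decompositions of the blocks give $Bv=\sum_i\tau_ia_ib_i\T$. The vectors $a_i,b_i$ have length at most $3$ under the conditioning, and are independent $\mathcal N(0,\Id/N)$ vectors without it.

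For the upper bound, put $\kappa=\abs{\tau''}$. The terms of $\tau'$ and the $N$ largest terms of $\tau''$ contribute at most $9(\norm{\tau'}_1+\sqrt N\kappa)$. The remaining sum has the form $U\Theta V\T$ with $\Theta$ diagonal, $\abs\Theta\le\kappa$ and $\norm\Theta_{\mathrm{op}}\le\kappa/\sqrt N$. By Gaussian concentration, $\abs{\Theta V\T}\le2\kappa$ except with probability $e^{-N^2/2}$. Given such a $V$, the function $\norm{U\Theta V\T}_*$ has mean at most $2\sqrt N\kappa$ and is $2\kappa$-Lipschitz in $U$. So it is at most $4\sqrt N\kappa$ except with probability $e^{-N^2/2}$.

For the lower bound, assume $\tau_N>0$ and write the first $N$ terms as $U\Theta V\T$ with square matrices. In distribution, $U\Theta$ is the sum of $\tau_NU$ and an independent Gaussian matrix. Condition on this matrix, on $V$ and on the other terms. By Anderson's inequality, shifting a centered Gaussian cannot increase the probability of a symmetric convex set. Hence $\Prob(\norm{Bv}_*\le u)\le\Prob(\tau_N\norm{UV\T}_*\le u)$ for all $u$. Polar decompositions give
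\[
  \norm{UV\T}_*\ge\tr\big((U\T U)^{1/2}(V\T V)^{1/2}\big),
\]
and $\E(U\T U)^{1/2}=\frac1N\E\norm U_*\,\Id\succeq c\,\Id$. Except with probability $2e^{-cN^2}$, we have $\norm V_*\ge cN$ and $\abs V\le2\sqrt N$. Given such a $V$, the function $\norm{UV\T}_*$ has mean at least $cN$ and is $2\sqrt N$-Lipschitz in $U$. Concentration finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) Let $\varphi(r)$ be the norm of a projection of rank $\min\{r,d\}$. For a single matrix $x$ and $r\ge1$ we have
\begin{equation}\label{eq:headtail}
  \sum_{i\le r}\sigma_i(x)\le\frac r{\varphi(r)}\norm x,\qquad\sum_{i>r}\sigma_i(x)^2\le\frac{\beta^2r}{\varphi(r)^2}\norm x^2.
\end{equation}
The first inequality follows by averaging over permutations of the leading singular values. For the second, split the singular values into consecutive groups of size $r$. The $b$-th group has norm at least $\varphi(r)\sigma_{br+1}(x)$, and $\sum_{i>r}\sigma_i(x)^2\le r\sum_{b\ge1}\sigma_{br+1}(x)^2$.

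Choose $N\ge2sd$ such that $N^2$ is a large constant multiple of $s^2d^2\log2d+sL$. For each power of two $r$ with $1\le r<2d$, use the weight $s\varphi(r)/N$ exactly $\lceil N/(sr)\rceil\le2N/(sr)$ times. Let $B_0$ be an independent Gaussian map with $N^2$ rows, scaled so that $\E\abs{B_0v}^2=\abs v^2$. We take $A=(B,B_0)$ and consider the seminorm
\[
  \nu(v)\define\norm{Bv}_*+\sqrt s\,\abs{B_0v}.
\]
Put $\alpha=\min\{\beta,C_2(X)\}$. We claim that, with positive probability, all $v$ with at most $2s$ nonzero blocks satisfy
\begin{equation}\label{eq:twosided}
  \frac{c\,\norm v}{\log2d}\le\nu(v)\le C\alpha\log(2d)\,s\max_j\norm{v_j}.
\end{equation}

First fix $v$ with $\max_j\norm{v_j}=1$. Except with probability $2e^{-cN^2}$, we have $\frac12\abs v\le\abs{B_0v}\le2\abs v$. Also $\abs v\le\beta\sqrt{2s}$. For the weights belonging to $r$, put the products with the $r$ largest singular values of each block into $\tau'$, and the other products into $\tau''$. By~\eqref{eq:headtail}, each $r$ contributes at most $4s$ to $\norm{\tau'}_1$ and at most $4\beta^2s^2$ to $N\abs{\tau''}^2$. Lemma~\ref{lem:series} gives $\nu(v)\le Cs(\log2d+\beta\sqrt{\log2d})$. With~\eqref{eq:beta}, this is the upper bound in~\eqref{eq:twosided}.

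For the lower bound, consider the singular values $\sigma_i(v)$ with $sr<i\le2sr$. If block $j$ contains $\mu_j$ of them, the corresponding part of $v$ has norm at most
\[
  \sigma_{sr}(v)\sum_j\varphi(\mu_j)\le\sigma_{sr}(v)\sum_j\Big(1+\frac{\mu_j}r\Big)\varphi(r)\le3s\varphi(r)\sigma_{sr}(v)\le3N\tau_N,
\]
where $j$ runs over the nonzero blocks. The last step holds because at least $N$ products are as large as $s\varphi(r)\sigma_{sr}(v)/N$. The $s$ largest singular values contribute at most $\sqrt s\abs v$. Summing over $r$ and using Lemma~\ref{lem:series} proves the lower bound.

Now, for each support of size $2s$, take a net of the unit sphere of $\max_j\norm{v_j}$ with mesh $c/(\alpha s\log^22d)$. Together these nets have at most $\exp(C(sL+sd^2\log2sd))$ points, so~\eqref{eq:twosided} holds on all of them with positive probability. Since $\nu$ is a seminorm, the upper bound extends to the spheres with a factor $2$. By the choice of the mesh, the lower bound then extends as well. This proves the claim.

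Let $v\in\ker A$. Sort its blocks by decreasing norm into sets $S_0,S_1,\dots$ of size $s$, the last possibly smaller. By~\eqref{eq:twosided},
\[
  \frac{c\,\norm{v_{S_0}}}{\log2d}\le\nu(v_{S_0\cup S_1})\le\sum_{i\ge2}\nu(v_{S_i})\le C\alpha\log(2d)\sum_{i\ge1}\norm{v_{S_i}},
\]
which is the required NSP.

(b) Let $p=\min\{k,\lceil Ks\rceil\}$, where $K\ge1$ will depend only on $q$ and $\rho$. Choose $N\ge pd$ such that $N^2$ is a large multiple of $p^2d^2+p\log(ek/p)$. Take $A=B$ with the weights $l^{-1/q}$, $1\le l\le2N$. Write $\norm v_q$ for the $\ell_q$-norm of $\sigma(v)$.

Suppose that $v$ has at most $p$ nonzero blocks and $\norm v_q=1$. The number of products of size at least $u$ is $\sum_i\min\{2N,\lfloor(\sigma_i(v)/u)^q\rfloor\}$. This is at most $u^{-q}$, and for $u=(2N)^{-1/q}$ it is at least $2N-pd\ge N$. Hence $\tau_i\le i^{-1/q}$ and $\tau_N\ge(2N)^{-1/q}$. Apply Lemma~\ref{lem:series} with $\tau'=(\tau_1,\dots,\tau_N)$ to nets of mesh $c_q$. With positive probability, all $v$ with at most $p$ nonzero blocks satisfy
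\[
  c\norm v_q\le N^{1/q-1}\norm{Bv}_*\le C_q\norm v_q.
\]
If $p=k$, the kernel is trivial. Otherwise, sort the blocks of $v\in\ker B$ into sets $S_0,S_1,\dots$ of size $p$. Then $\norm{v_{S_0}}_q\le C_q\sum_{i\ge1}\norm{v_{S_i}}_q\le C_qp^{1/q-1}\norm v$. By H\"older's inequality, $\norm{v_S}\le C_qK^{1/q-1}\norm v$ whenever $\abs S\le s$. For large $K$ this gives $\NSP(s,\rho)$.
\end{proof}

\section{Nuclear norm minimization}\label{sec:nuclear}

The nuclear norm has $\beta=1$. For large $k$, Theorem~\ref{thm:upper} therefore gives $\rho=O(\log^22d)$ with $O(sL)$ measurements. We now show that the stable NSP, which is the standard guarantee for the program~\eqref{eq:program}, is more expensive by a power of $d$.

\begin{theorem}\label{thm:nuclear}
Let $0<\rho<1$.
\begin{enumerate}
\item[(a)] Let $X$ be $\ell_1^d$, or let it be $\R^{d\times d}$ or $\sym^d$ with the nuclear norm. If $A\colon X^k\to\R^m$ satisfies $\NSP(s,\rho)$, then
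\[
  m\log\Big(e+\frac m{sL}\Big)\ge c_\rho\,s\sqrt{dL(D+L)}.
\]
\item[(b)] For the nuclear norm, some map with $m\le C_\rho\,sd(d+L)$ rows satisfies $\NSP(s,\rho)$.
\end{enumerate}
\end{theorem}

The idea of (a) is to split a random signal into $d$ pieces whose blocks have rank one, and to replace each piece by an average of similar pieces in other blocks. This does not increase the nuclear norm, and the $d$ errors largely cancel.

\begin{proof}
(a) For $d\ge2$, the space $\sym^d$ contains $\R^{\lfloor d/2\rfloor\times\lfloor d/2\rfloor}$ isometrically, as scaled off-diagonal blocks, and $\sym^1=\ell_1^1$. So it suffices to treat $\ell_1^d$ and $\R^{d\times d}$. Let $\varepsilon>0$ be small in terms of $\rho$. The NSP forces $m\ge sD$, which proves the claim if $L<\varepsilon^{-2}$. Assume therefore that $L\ge\varepsilon^{-2}$.
\smallskip

\emph{The random signal.} We use the $p=\lfloor s/2\rfloor$ groups of size $h$ from Section~\ref{sec:lower}. Now let $J$ be uniform on all of $[h]^p$, and let $S$ be the set of selected blocks. The signal $v$ has the value $x_g$ in the selected block of group $g$ and vanishes elsewhere. The $x_g$ are independent of $J$ and have independent $\mathcal N(0,\alpha^2)$ entries, where $\alpha$ is chosen so that $\E\norm v=1$. Then $\alpha\le C/(p\sqrt{dD})$.

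Write $x_g=\sum_{a=1}^dx_{g,a}$, where the summands are the coordinates of $x_g$, or the terms of its singular value decomposition in uniformly random order. We have
\[
  \norm{x_g}=\sum_a\norm{x_{g,a}},\qquad\E\norm{x_{g,a}}^2=\frac{\alpha^2D}d\le\frac C{(pd)^2}.
\]
The law of the array $x=(x_{g,a})$ is invariant under sign changes of its members. Let $v=\sum_av^a$ be the corresponding decomposition of the signal, so that $\E\norm{v^a}=1/d$.

We use the following observation twice. Suppose that $I(J;Y)\le\eta pL$ with $\eta\ge1/L$. Let $w=w(Y)\in X^k$ have norm $\mu_g$ on group $g$, where $\E\mu_g^2\le\mu^2/p^2$. Then
\begin{equation}\label{eq:miss}
  \E\norm{w_S}\le\mu\sqrt{2\eta}.
\end{equation}
To see this, guess $J_g$ by drawing a block of group $g$ with probability proportional to the norm of $w$ there (uniformly if $\mu_g=0$). Let $\pi_g$ be the probability assigned to the true block. Since the $J_g$ are independent, $\sum_gI(J_g;Y)\le I(J;Y)$. So~\eqref{eq:fano} gives $\sum_g\E\pi_g\le2\eta p$. Now apply the Cauchy--Schwarz inequality to $\norm{w_S}=\sum_g\mu_g\pi_g$.
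\smallskip

\emph{A competitor.} Put $n=\varepsilon^2pL\ge1$ and $\tau=dn/\omega(n)$. With independent noise vectors $G_a$, define
\[
  Y_a\define\big((x_{g,a})_g,\ \tau Av^a+G_a\big),\qquad w^a\define\E[v^a\mid Y_a],\qquad w\define\sum_aw^a.
\]
Proposition~\ref{prop:euclid}(iv), applied conditionally on $(x_{g,a})_g$, gives $I(J;Y_a)\le Cn$ and $\E\abs{A(v^a-w^a)}^2\le Cn/\tau^2$. On group $g$, the vector $w^a$ has norm $\norm{x_{g,a}}$, so $w$ has norm at most $\norm{x_g}$ there. Applying~\eqref{eq:miss} to each $w^a$, we get
\begin{equation}\label{eq:competitor}
  \norm w\le\norm v,\qquad\E\norm{w_S}\le C\varepsilon.
\end{equation}
Changing the signs of $(x_{g,a})_g$ and $G_a$ preserves the joint law, negates $v^a-w^a$, and fixes the other differences. So the vectors $A(v^a-w^a)$ are orthogonal in $L_2$, and $R\define A(v-w)$ satisfies $\E\abs R^2\le C\omega(n)^2/(dn)$.

Let $n'=\varepsilon^2p\max\{D,L\}$ and $F=F_{n'}$. By Proposition~\ref{prop:euclid}(ii),
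\[
  \E\dist_Z(R,F)\le\frac{Cm\,\omega(n)^2}{\sqrt{dnn'}}.
\]
If the asserted bound fails for a sufficiently small $c_\rho$, then
\begin{equation}\label{eq:small}
  \E\dist_Z(R,F)\le\varepsilon.
\end{equation}
We show that this is impossible.
\smallskip

\emph{The case $D\ge L$.} Fix $J$, and equip $\R^m$ with the norm $z\mapsto\min\{\norm{u_S}+\rho\norm{u_{\overline S}}:Au=z\}$, which is at most $\norm\cdot_Z$. By~\eqref{eq:quotient}, $A$ embeds $X^S$ isometrically for this norm. For $u\in X^S$, let $\nu(u)$ be the distance from $Au$ to $F$ in this norm. Averaging also over $J$, we obtain $\E\nu(v)\le\rho+C\varepsilon$ from~\eqref{eq:competitor} and~\eqref{eq:small}.

The lemma of Krein, Krasnoselskii and Milman~\cite[Lemma~2.c.8]{LT} states that every subspace of dimension greater than $\dim F$ contains a nonzero vector whose distance to $F$ equals its norm. Put $r=\dim F+1\le2\varepsilon^2pD$. Given $J$, let $\Gamma\colon\R^r\to X^S$ have independent columns distributed like $v$. It is almost surely injective, so the lemma gives
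\[
  \min_{\abs u=1}\norm{\Gamma u}\le\max_{\abs u=1}\nu(\Gamma u).
\]
On $X^S$ we have $\nu\le\norm\cdot\le\sqrt{pd}\,\abs\cdot$. By~\eqref{eq:gordon}, $1\le\E\nu(v)+2\alpha\sqrt{pdr}\le\rho+C\varepsilon$. This is false for small $\varepsilon$.
\smallskip

\emph{The case $L>D$.} Here $n'=n$. A point of $F$ nearest to $R$ has $Z$-norm at most $4\norm v$, and $\norm v$ is determined by $x$. Round this point to a member $q$ of an $\varepsilon\norm v$-net of that ball in $F$, where the net depends only on $x$ and has at most $(9/\varepsilon)^n$ points. Then $\E\norm{R-q}_Z\le2\varepsilon$ and $I(J;x,q)\le n\log(9/\varepsilon)\le C\varepsilon pL$.

Let $(J',S',v',w',R')$ be a copy of $(J,S,v,w,R)$ which is conditionally independent given $(x,q)$. Then $I(J';x,q,v,w)=I(J';x,q)$. By~\eqref{eq:miss} and symmetry, $\E\norm{v_{S'}}$, $\E\norm{w_{S'}}$ and $\E\norm{w'_S}$ are at most $C\sqrt\varepsilon$. The vector $v-v'$ is supported on $S\cup S'$, which has at most $s$ elements, and $A(v-v')=A(w-w')+R-R'$. So~\eqref{eq:quotient} gives
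\[
  2\norm v-2\norm{v_{S'}}=\norm{v-v'}\le\norm{w_{S\cup S'}}+\norm{w'_{S\cup S'}}+2\rho\norm v+\norm{R-R'}_Z.
\]
Taking expectations yields $2\le2\rho+C\sqrt\varepsilon$, which is again false for small $\varepsilon$.
\smallskip

(b) This is a standard Gaussian width estimate, and it suffices to treat $\R^{d\times d}$. Let $\Omega$ be the set of $v$ with $\abs v=1$ and $\norm{v_S}\ge\rho\norm{v_{\overline S}}$ for some $\abs S\le s$. Every $v\in\Omega$ has $\norm v\le(1+1/\rho)\sqrt{sd}$. With $u=2\sqrt d+\sqrt{2L}$,
\[
  \ip Gv\le\sum_j\norm{G_j}_{\mathrm{op}}\norm{v_j}_*\le u\norm v+\Big(d\sum_j(\norm{G_j}_{\mathrm{op}}-u)_+^2\Big)^{1/2}.
\]
Concentration gives $\E(\norm{G_j}_{\mathrm{op}}-u)_+^2\le2e^{-L}=2s/k$. Hence $\E\max_{v\in\Omega}\ip Gv\le C_\rho\sqrt{sd(d+L)}$, and~\eqref{eq:escape} provides a map whose kernel misses $\Omega$.
\end{proof}

\section{Comparison and classification of inner norms}\label{sec:classification}

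Let $\rho^*(m)$ be the infimum of all $\rho\ge1$ for which some map $X^k\to\R^m$ satisfies $\NSP(s,\rho)$. By Proposition~\ref{prop:decoder}, the following result also describes the best stability constant of a decoder, after adjusting the constants. For $X=\sym^d$ this holds with or without psd constraints.

\begin{corollary}\label{cor:classification}
Let $X$ be as in Section~\ref{sec:upper}, let $L\ge sd^2\log2d$, and let $m=\lceil KsL\rceil$, where $K$ exceeds an absolute constant. Then
\[
  \frac{c_K\,C_2(X)}{\log^22d}\le\rho^*(m)\le C\,C_2(X)\log^22d.
\]
The number $\rho^*(m)$ also agrees with $\beta$ up to powers of $\log2d$.
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}(a). For the lower bound we may assume $\rho\le C_2(X)\le d$. Then $\theta\le2K\log(13d)$, and Theorem~\ref{thm:lower}(a) applies. The statement on $\beta$ follows with~\eqref{eq:beta}.
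\end{proof}

\begin{example}
For the Schatten $q$-norm, H\"older's inequality gives $\beta=\max\{1,d^{1/2-1/q}\}$. For the Ky Fan norm $\sigma_1+\dots+\sigma_r$ we have $\sqrt{\lfloor d/r\rfloor}\le\beta\le1+\sqrt{d/r}$. Here the lower bound comes from cutting the identity into pieces of rank $r$. For the upper bound, treat the $r$ largest entries of a diagonal matrix of norm $1$ separately from the others, which are at most $1/r$.
\end{example}

Table~\ref{tab:overview} collects the resulting orders. Its first row uses Theorem~\ref{thm:lower}(b). Its second row uses Theorem~\ref{thm:upper}(b) and, for $q=2$, Gaussian maps~\cite{EM}.

\begin{table}[ht]
\caption{The best constant $\rho^*$ with $O(sL)$ measurements, for $L\ge sd^2\log2d$ and $d\to\infty$. Constants may depend on $q$.}\label{tab:overview}
\centering
\begin{tabular}{lll}
\toprule
Inner norm&Lower bound&Upper bound\\
\midrule
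nuclear&$\sqrt{\log d}/(\log\log d)^2$&$\log^2d$\\
Schatten, $1<q\le2$&$1$&$1$\\
Schatten, $2<q\le\infty$&$d^{1/2-1/q}/\log^{5/2}d$&$d^{1/2-1/q}\log^2d$\\
Ky Fan of order $r$&$\sqrt{d/r}/\log^{5/2}d$&$\sqrt{d/r}\,\log^2d$\\
any unitarily invariant&$C_2(X)/\log^2d$&$C_2(X)\log^2d$\\
\bottomrule
\end{tabular}
\end{table}

Finally, we return to the setting of~\cite{HMPT}.

\begin{corollary}\label{cor:nuclear}
Let $X=\sym^d$ carry the nuclear norm, and let $d\to\infty$.
\begin{enumerate}
\item[(i)] Uniform exact recovery by~\eqref{eq:program} requires $m\ge c\,sL\sqrt{\log d/\log\log d}$. The same holds, with $c_\gamma$ in place of $c$, for any $\gamma$-stable decoder on psd signals.
\item[(ii)] Fix $0<\rho<1$. If $L=O(d)$, then $\NSP(s,\rho)$ can be achieved with $m=O(s(d^2+L))$. If $L/(d\log^2d)\to\infty$, it cannot.
\end{enumerate}
\end{corollary}

\begin{proof}
Uniform exact recovery implies $\NSP(s,1)$, since $v_S$ and $-v_{\overline S}$ have the same measurements for $v\in\ker A$. So (i) follows from Theorem~\ref{thm:lower}(b) and Proposition~\ref{prop:decoder}. The first part of (ii) is Theorem~\ref{thm:nuclear}(b). If $m\le Ks(d^2+L)$ with $K\ge1$, then Theorem~\ref{thm:nuclear}(a) gives $K\log(2Kd)\ge c_\rho\min\{\sqrt{L/d},\sqrt d\}$. This proves the second part.
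\end{proof}

\section{Conclusion and open questions}\label{sec:conclusion}

The cotype~$2$ constant of the inner norm limits stable block-sparse recovery for every sensing map. For unitarily invariant norms and sufficiently many blocks, it is the only obstruction up to logarithmic factors, and semidefinite constraints do not remove it. Several questions are left open.

The construction in Theorem~\ref{thm:upper} uses at least $s^2d^2$ rows, whereas the signal has only $sd^2$ parameters. This causes the restriction on $L$ in Corollary~\ref{cor:classification}. We do not know whether the dependence on $s$ can be made linear. Moreover, for $\rho\ge1$ the decoder of Proposition~\ref{prop:decoder} searches over all supports, and an efficient replacement would be desirable.

We have determined the best $\rho$ for $m=O(sL)$, but not the least $m$ for fixed $\rho$. For the stable NSP of the nuclear norm and large $k$, our bounds place the least value of $m/(sL)$ between the orders $\sqrt d/\log d$ and $d$. Finally, Theorem~\ref{thm:lower} applies to all norms, while our converse uses unitary invariance. It remains to characterize the general norms which admit a bounded stability constant with $O(sL)$ measurements.

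\end{document}
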